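# Reach-Avoid Certificates for Arbitrary Exogenous Noise via Randomized Launch Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based controller synthesis certifies reach-avoid properties without knowing the noise distribution, but it assumes that the noise is independent and identically distributed (i.i.d.). We determine the cost of removing this assumption. We consider known dynamics on a bounded domain, driven by additive noise that can be recorded before the mission and does not react to our decisions.

Take any method that, for every i.i.d. noise law, certifies risk $\varepsilon$ with confidence $1-\alpha$ from $N$ samples. For $\varepsilon<\varepsilon'\le 3/4$ and $\alpha\le 1/4$, we convert it into a randomized rule that decides when, if ever, to launch the certified controller. For **every** noise sequence, the rule satisfies
$$\Pr\{\text{launch and fail}\}\le\varepsilon'\Pr\{\text{launch}\}+\alpha,$$
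where the probability is over its own randomization. If the noise is in fact i.i.d., the original guarantee is retained. In that case, except with probability $2\sqrt\alpha$, a certified controller is launched within $O(N/\gamma)$ steps, where $\gamma=1-\varepsilon/\varepsilon'$. The constant is universal, the horizon may be infinite, and the factor $1/\gamma$ is optimal in the worst case.

We also treat stationary noise without mixing conditions. For ergodic noise, continuous dynamics, and open safe and goal sets, a single rule launches almost surely whenever some controller has risk below $\varepsilon'$. For finite horizons, the displayed inequality can be obtained at a prescribed launch time, on average over the noise.

## 1. Introduction

**Synthesis from noise samples.** A reach-avoid property asks a system to enter a goal region without first entering a critical one. Badings et al. (2023) showed how to certify such properties when the noise distribution is unknown. They use $N$ noise samples to build an interval Markov decision process (iMDP), from which they extract a controller with a probably approximately correct (PAC) guarantee. Related guarantees have since been obtained for nonlinear systems and other kinds of certificates.

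**The i.i.d. assumption.** These guarantees require the samples and the future noise to be independent draws from one law. Wind violates both parts of this requirement, because gusts persist and the weather changes. The consequences can be severe: in Sect. 6, a correctly certified controller fails with probability one under stationary noise with the right marginal law. Badings et al. leave open what can be guaranteed when the noise distribution varies over time.

**Choosing when to launch.** Without assumptions, the past says nothing about the noise at a given future time. It can still be informative about the noise at a *random* future time (Drucker, 2013). A vehicle on the ground can measure the wind, simulate its mission on the measurements, and choose when to take off.

**Problem statement.** We ask how much additional data this requires.

> Given a synthesis method that is PAC for i.i.d. noise, construct a launch rule whose risk bound holds for every noise sequence, and which needs few additional samples when the noise is i.i.d.

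**Why validation is not enough.** One could test the certified controller on fresh missions, one after another. Separating risk $\varepsilon$ from risk $\varepsilon'$ in this way takes on the order of $K\ln(1/\alpha)/(\gamma^2\varepsilon')$ samples for horizon $K$. This bound has no relation to $N$, and it is vacuous for an infinite horizon.

**Our approach.** We first show that a distribution-free certificate always proves more than it states: with high probability, the controller also meets a *discounted* version of the property. We then place virtual bets on overlapping simulations of the mission. The discount compensates for the correlation between these simulations, so the capital grows exponentially under i.i.d. noise. The sizes of the bets serve as launch probabilities, and the risk bound follows because the bettor never goes into debt.

**Contributions.** We assume throughout a bounded domain and exogenous noise that can be recorded.

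1. We convert any distribution-free PAC method into a launch rule that is sound for all noise sequences. For $\varepsilon'\le3/4$ and $\alpha\le1/4$, the sample overhead under i.i.d. noise is $O(1/\gamma)$ (Theorem 1).
2. We prove a matching lower bound on an example with $\varepsilon$ near $1/2$ (Theorem 2).
3. For stationary noise, we prove completeness under ergodicity and regularity conditions (Theorem 3). For finite horizons, we remove the need to choose the launch time (Theorem 4).

## 2. Foundations and Outline

We write $\mathrm{kl}(p\,\|\,q)$ for the relative entropy between Bernoulli laws and set $e^{-\infty}=0$. All sets and maps are assumed measurable.

### 2.1 Systems and Missions

We consider known dynamics
$$x_{k+1}=f(x_k,u_k)+w,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U,$$
where $w$ is the current noise value. We are given a domain $\mathcal X$, disjoint goal and critical regions $\mathcal X_G,\mathcal X_C\subset\mathcal X$, an initial state $x_0\in\mathcal X\setminus(\mathcal X_G\cup\mathcal X_C)$, and a horizon $K\le\infty$.

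**Assumption 1.** The domain $\mathcal X$ is bounded, and $f$ is bounded on $\mathcal X\times\mathcal U$.

This covers linear dynamics $f(x,u)=Ax+Bu+q$ with bounded $\mathcal U\subset\mathbb R^p$. It implies that there is a *fatal* noise value $w^\dagger$, meaning that $f(x,u)+w^\dagger\notin\mathcal X$ for all $(x,u)\in\mathcal X\times\mathcal U$.

A *controller* $\phi$ maps the states seen so far to an input. Fix a noise sequence $w_0,w_1,\dots$ The *mission of $\phi$ at time $t$* starts in $x_0$ and is driven by $w_t,w_{t+1},\dots$ Its *success time* $\tau_t(\phi)$ is the least $k\le K$ such that
$$x_k\in\mathcal X_G\quad\text{and}\quad x_0,\dots,x_k\in\mathcal X\setminus\mathcal X_C .$$
If there is no such $k$, then $\tau_t(\phi)=\infty$ and the mission *fails*. We have $\tau_t\ge1$, and the event $\{\tau_t=k\}$ depends only on $w_t,\dots,w_{t+k-1}$.

**Assumption 2.** The noise is exogenous: it does not depend on our random choices or on whether we launch. At time $t$, the values $w_0,\dots,w_{t-1}$ have been recorded.

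We can therefore *replay* a mission on the recorded noise without carrying it out.

### 2.2 PAC Synthesis Methods

The *risk* of $\phi$ under a law $P$ on $\mathbb R^n$ is the probability that its mission fails when the noise is i.i.d. with law $P$.

**Definition 1 (PAC method).** A *method* $\mathcal A$ maps $N\ge1$ noise samples, possibly at random, to a controller or to the symbol $\bot$ (no certificate). It is *$(\varepsilon,\alpha)$-PAC* if, for every law $P$,
$$P^N\{\mathcal A\text{ returns a controller whose risk under }P\text{ exceeds }\varepsilon\}\le\alpha .$$

The iMDP method of Badings et al. (2023), with fixed $N$ and threshold $1-\varepsilon$, is of this form. Here, transitions that were never sampled must keep their confidence interval rather than be set to zero.

Under i.i.d. noise, Definition 1 implies the following bound for the next mission:
$$\Pr\{\text{certify and fail}\}\le\varepsilon\Pr\{\text{certify}\}+\alpha. \tag{1}$$
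This is the inequality that we extend to arbitrary noise.

### 2.3 Problem Statement

**Definition 2 (Launch rule).** At each time $t$, a *launch rule* uses $w_0,\dots,w_{t-1}$ and private randomness either to wait or to start the mission of some controller. It launches at most once, at time $T$, with $T=\infty$ if it never does. The rule is *$(\varepsilon',\alpha)$-sound* if, for every noise sequence and every deadline $D\in\mathbb N$,
$$\Pr\{T\le D\text{ and the mission fails}\}\le\varepsilon'\Pr\{T\le D\}+\alpha. \tag{2}$$

The probability in (2) is over the private randomness alone. By averaging, (2) also holds for any exogenous random noise, however dependent or non-stationary. Letting $D\to\infty$ gives the same bound for the event $T<\infty$.

A rule that never launches is sound, so the difficulty lies in launching early.

> Given an $(\varepsilon,\alpha)$-PAC method and $\varepsilon'>\varepsilon$, find an $(\varepsilon',\alpha)$-sound rule that, under i.i.d. noise, launches the certified controller after as few steps as possible.

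**Remark 1 (Randomization is necessary).** Suppose that a sound rule launches at time $t$ with probability $p$ on some sequence. Replacing $w_t$ by $w^\dagger$ shows that $p\le\varepsilon'+\alpha$. Thus a deterministic sound rule never launches if $\varepsilon'+\alpha<1$. The same replacement shows that no risk bound can hold conditionally on the launch time.

### 2.4 Outline

Sect. 3 proves the discounting property of PAC methods, and Sect. 4 derives sound rules from bets. We combine the two in Sect. 5 and prove the lower bound in Sect. 6. Sect. 7 treats stationary noise.

## 3. PAC Certificates Are Discounted Certificates

Fix an $(\varepsilon,\alpha)$-PAC method with sample size $N$, and let
$$\kappa=\frac{\ln(1/\alpha)}{2N}.$$
We call $\phi$ *fast under $P$* if $\mathbb E\,e^{-\kappa\tau_0(\phi)}\ge1-\varepsilon$ for i.i.d. noise with law $P$. This is stronger than having risk at most $\varepsilon$, because late successes count for less.

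**Lemma 1.** For every law $P$,
$$P^N\{\mathcal A\text{ returns a controller that is not fast under }P\}\le\sqrt\alpha .$$

*Proof.* Let $Q=e^{-\kappa}P+(1-e^{-\kappa})\delta_{w^\dagger}$. We generate i.i.d. noise with law $Q$ from noise with law $P$ by independently replacing each entry with $w^\dagger$, with probability $1-e^{-\kappa}$.

The modified mission succeeds exactly when the original success time $\tau_0$ is finite and none of the first $\tau_0$ entries is replaced. Its success probability is therefore $\mathbb E\,e^{-\kappa\tau_0}$. Hence a controller that is not fast under $P$ has risk above $\varepsilon$ under $Q$.

By Definition 1, such a controller is returned with $Q^N$-probability at most $\alpha$. The claim follows because $Q^N\ge e^{-\kappa N}P^N=\sqrt\alpha\,P^N$ as measures. ∎

**Remark 2 (Long missions need many samples).** Suppose that under $P$ no controller can succeed in fewer than $k$ steps. A fast controller then requires $e^{-\kappa k}\ge1-\varepsilon$. Any PAC method that certifies with probability above $\sqrt\alpha$ must therefore use
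$$N\ge \frac{k\ln(1/\alpha)}{2\ln(1/(1-\varepsilon))}$$
samples, even if its abstraction has no discretization error.

## 4. Launch Rules From Bets on Replays

**Tickets.** A *ticket* consists of a purchase time $t$, a controller $\phi$, and a face value $s\ge0$. It costs $(1-\varepsilon')s$ at time $t$. If the mission of $\phi$ at time $t$ succeeds, the ticket pays $s$ at time $t+\tau_t(\phi)$. Tickets are only bookkeeping, and they are settled by replay.

**Plans.** A *plan* buys finitely many tickets at each time $t$, based on $w_0,\dots,w_{t-1}$ and a random seed. It is *solvent* if its total spending never exceeds $\alpha$ plus the payouts received so far, for every noise sequence and every seed.

**The induced rule.** Number the tickets in order of purchase, and let $F_i=s_1+\dots+s_i$ be their cumulative face value. Draw $\xi$ uniformly from $(0,1)$, independently of the seed. At the first ticket with $F_i\ge\xi$, launch its controller at its purchase time. In the analysis, we let the plan continue after the launch, so it does not depend on $\xi$.

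**Lemma 2.** The rule induced by a solvent plan is $(\varepsilon',\alpha)$-sound. Moreover, if the tickets bought before time $t$ have made a net profit of at least $\varepsilon'$, then $T<t$.

*Proof.* Fix the noise sequence and the seed. Let $z_i=1$ if the mission of ticket $i$ fails, and $z_i=0$ otherwise. All payouts received by the time ticket $i$ is bought come from earlier tickets. Solvency therefore gives
$$\sum_{j\le i}(1-\varepsilon')s_j\le\alpha+\sum_{j\le i}(1-z_j)s_j,$$
which is equivalent to
$$S_i:=\sum_{j\le i}s_j(z_j-\varepsilon')\le\alpha .$$

Ticket $j$ triggers the launch with probability $p_j=\min(F_j,1)-\min(F_{j-1},1)$. Thus $p_j=s_j$ as long as $F_j\le1$. The next $p_j$ is a fraction of $s_j$, and all later ones vanish. It follows that $\sum_{j\le i}p_j(z_j-\varepsilon')$ is a convex combination of $S_0=0,S_1,\dots,S_i$, so it is at most $\alpha$. Taking $i$ to be the number of tickets bought by time $D$ and averaging over the seed proves (2).

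The profit on a ticket is at most $\varepsilon'$ times its face value. A net profit of $\varepsilon'$ thus requires a cumulative face value of at least $1>\xi$. ∎

## 5. Overall Launch Algorithm

By Lemma 2, it remains to find a solvent plan that earns quickly on every fast controller. Let $\varepsilon'\le3/4$, and let $m\ge1$ be the largest integer with
$$b:=(1-\varepsilon')^{-m}\le4 .$$
Since $b^2\ge(1-\varepsilon')^{-(m+1)}>4$, we have $2<b\le4$. Let $L=\lceil1/\kappa\rceil$.

**Chains.** A *chain* spends all its money on a ticket for $\phi$. When the ticket pays, the chain immediately spends the proceeds on a new ticket. It stops after the $m$-th payout, having multiplied its money by $b$. We write $\sigma_t$ for the time that a chain started at $t$ needs to finish, with $\sigma_t=\infty$ if one of its missions fails.

> **Algorithm 1** (input: $\mathcal A$, $N$, $\alpha$, $\varepsilon'$)
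>
> 1. Run $\mathcal A$ on $w_0,\dots,w_{N-1}$. If it returns $\bot$, never launch. Otherwise, call its output $\phi$.
> 2. Draw $\xi$ uniformly from $(0,1)$. Set $W=\alpha$ and $t=N$.
> 3. Repeat the following *epoch*.
>    - Draw an independent standard exponential variable $E$, and set $H=\lfloor2E/\kappa\rfloor$.
>    - For $j=0,\dots,L-1$, start a chain at time $t+j$ with money $W/(65L)$. Abandon it if it has not finished by time $t+j+H$.
>    - Let $Y_j=b\,\mathbf 1\{\sigma_{t+j}\le H\}$, and let $\bar Y$ be the average of the $Y_j$.
>    - Multiply $W$ by $G=1+(\bar Y-1)/65$, and increase $t$ by $L+H$.
> 4. During step 3, launch $\phi$ as soon as the cumulative face value of the tickets reaches $\xi$.

The algorithm calls $\mathcal A$ once and runs at most $L=O(N)$ replays at a time. The next lemma shows that its capital grows. Recall that $\gamma=1-\varepsilon/\varepsilon'$.

**Lemma 3.** If the noise is i.i.d. with law $P$ and $\phi$ is a fixed controller that is fast under $P$, then the growth factor of an epoch satisfies
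$$\mathbb E[1/G]\le1-\gamma/195 .$$

The proof is in Appendix A. The chains of an epoch share noise, and longer chains are more strongly correlated. However, a longer chain is also discounted more heavily in Lemma 1, so its undiscounted return is higher. This extra return bounds the variance up to a constant.

**Theorem 1 (Removing the i.i.d. assumption).** Let Assumptions 1 and 2 hold, and let $0<\varepsilon<\varepsilon'\le3/4$ and $0<\alpha\le1/4$. For every $(\varepsilon,\alpha)$-PAC method $\mathcal A$ with sample size $N$, Algorithm 1 has the following properties.

1. It is $(\varepsilon',\alpha)$-sound.
2. Under any i.i.d. noise, it launches a controller with risk above $\varepsilon$ with probability at most $\alpha$.
3. Under any i.i.d. noise,
$$\Pr\{\mathcal A\text{ returns a controller and }T>5100\,N/\gamma\}\le2\sqrt\alpha .$$

*Proof.* Each epoch hands out $W/65$ of its capital $W$. A chain spends only its allotment and its own payouts. At the end of the epoch, the reserve and the proceeds of the finished chains add up to $WG$. The plan is therefore solvent, and Lemma 2 gives claim 1. Claim 2 holds because only the output of $\mathcal A$ is ever launched.

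For claim 3, condition on the first $N$ samples and the output $\phi$, and suppose that $\phi$ is fast. Since $\tau_0\ge1$, we have $e^{-\kappa}\ge1-\varepsilon>1/4$. Hence $\kappa<\ln4$ and $L\le(1+\kappa)/\kappa<2.4/\kappa$. Let
$$M=\lceil390\ln(1/\alpha)/\gamma\rceil\le391\ln(1/\alpha)/\gamma .$$

Given the limits $H_1,H_2,\dots$, the epochs use disjoint deterministic intervals of the noise. Their growth factors are therefore i.i.d. By Markov's inequality and Lemma 3, the capital after $M$ epochs satisfies
$$\Pr\{W_M<1\}\le\mathbb E[1/W_M]\le\alpha^{-1}e^{-M\gamma/195}\le\alpha .$$
If $W_M\ge1$, the net profit is at least $1-\alpha\ge\varepsilon'$. By Lemma 2, the launch has then occurred.

Epoch $M$ ends at time $N+ML+\sum_{i\le M}H_i$. Since $\mathbb E\,e^{E/2}=2$, we have
$$\Pr\Big\{\sum_{i\le M}E_i>2M\Big\}\le(2/e)^M\le\alpha .$$
Outside this event, $\sum_{i\le M}H_i\le4M/\kappa$, and epoch $M$ ends by time
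$$N+\frac{6.4M}{\kappa}\le N+\frac{12.8\cdot391\,N}{\gamma}\le\frac{5100\,N}{\gamma}.$$

By Lemma 1, a controller that is not fast is returned with probability at most $\sqrt\alpha$. The total exceptional probability is at most $\sqrt\alpha+2\alpha\le2\sqrt\alpha$. ∎

For example, doubling the certified risk costs only a constant factor in samples. This factor does not depend on the dimension, the horizon, the size of the abstraction, or the synthesis method.

## 6. An Example and a Matching Lower Bound

Consider the system on $\mathbb R^3$ without inputs given by
$$f(x^{(1)},x^{(2)},x^{(3)})=(x^{(1)}+1,\;0,\;x^{(2)}),\qquad x_0=0,\qquad K=2 .$$
Let $\mathcal X=[0,2]\times[0,1]^2$, $\mathcal X_C=\emptyset$, and $\mathcal X_G=\{(2,0,0),(2,1,1)\}$. Call a noise value *binary* if it equals $(0,c,0)$ with $c\in\{0,1\}$. Under binary noise with bits $c_0,c_1,\dots$, the mission at time $t$ succeeds exactly when $c_t=c_{t+1}$.

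**A PAC method.** Fix $g\in(0,1/10]$. Let $\mathcal A$ certify the system exactly when all of its $N=\lceil\ln(1/\alpha)/g\rceil$ samples are binary. Let $p_0,p_1$ be the masses of the two binary values under $P$.

- If $p_0+p_1\ge1-g$, the success probability is at least $p_0^2+p_1^2\ge(1-g)^2/2\ge1/2-g$.
- Otherwise, $\mathcal A$ certifies with probability at most $(1-g)^N\le\alpha$.

Thus $\mathcal A$ is $(\varepsilon,\alpha)$-PAC with $\varepsilon=1/2+g$.

**Dependence invalidates the certificate.** Let the bits alternate, starting from a fair bit. This noise is stationary and has the same marginal law as independent fair bits. The method always certifies, and every mission fails.

**The overhead is unavoidable.** Set $\varepsilon'=1/2+2g$. Then $\gamma=g/\varepsilon'$ satisfies $g\le\gamma\le2g$, and it takes every value in $(0,1/7]$ as $g$ varies.

**Theorem 2 (Lower bound).** In this example, let $\alpha\le\gamma^2/64$. Under independent fair bits, $\mathcal A$ always certifies. Every $(\varepsilon',\alpha)$-sound rule with $\Pr\{T\le D\}\ge1/2$ under this noise has
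$$D\ge\frac{N}{128\,\gamma}.$$

*Proof.* Let $\mathbb Q$ be the law under which $c_0$ is fair and each later bit differs from its predecessor independently with probability $1/2+3g$. Under $\mathbb Q$, a mission launched at any time fails with probability $\varepsilon'+g$, given the record at that time. Averaging (2) over $\mathbb Q$ gives
$$q:=\mathbb Q\{T\le D\}\le\alpha/g\le\sqrt\alpha/4,$$
where we used $g\ge\gamma/2\ge4\sqrt\alpha$.

The event $\{T\le D\}$ depends on the first $D$ bits and the private randomness. The relative entropy of $D$ fair bits with respect to $\mathbb Q$ is at most
$$D\,\mathrm{kl}\big(\tfrac12\,\big\|\,\tfrac12+3g\big)=-\tfrac D2\ln(1-36g^2)\le29Dg^2 .$$
By the data-processing inequality, it is at least
$$\mathrm{kl}\big(\tfrac12\,\big\|\,q\big)\ge\tfrac12\ln\frac1{4q}\ge\tfrac14\ln\frac1\alpha .$$
Hence $D\ge\ln(1/\alpha)/(116g^2)$. The claim follows from $N\le1.1\ln(1/\alpha)/g$ and $g\le\gamma$. ∎

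A rule that is sound at level $\varepsilon$ is also sound at level $\varepsilon'$. Letting $g\to0$ therefore shows that no universal constant overhead is possible without some increase in the certified risk.

## 7. Stationary Noise

The rule of Theorem 1 is always sound, but it may decline to launch when the noise is not i.i.d. It also needs the freedom to choose the launch time. For stationary noise, we address these two points in turn.

### 7.1 Completeness for Ergodic Noise

**Theorem 3 (Completeness).** Let Assumption 2 hold. Suppose that $f$ is continuous and that $\mathcal X\setminus\mathcal X_C$ and $\mathcal X_G$ are open. For all $\varepsilon',\alpha\in(0,1)$, there is an $(\varepsilon',\alpha)$-sound rule with the following property. If the noise is stationary and ergodic, and some controller fails with probability below $\varepsilon'$, then the rule launches almost surely. Its mission then succeeds with probability at least $1-\varepsilon'-\alpha$.

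The rule does not depend on the law of the noise. It divides its capital among countably many controllers and applies Lemma 2. The proof is in Appendix B and gives no bound on the waiting time.

### 7.2 Launching at a Prescribed Time

Let $K<\infty$, and index the noise by the integers. We must decide at time $0$, using the preceding $N+JK$ values. Fix $0<\varepsilon<\varepsilon'<1$, and put
$$\lambda=\frac{\varepsilon'-\varepsilon}{\varepsilon'(1-\varepsilon')}.$$

Let $\phi_i$ be the output of a method $\mathcal A$ on the $N$ values before time $iK$. If $\mathcal A$ is randomized, use the same seed for all $i$. For $j\ge i$, set $Z_{i,j}=0$ if $\phi_i\ne\bot$ and its mission at time $jK$ succeeds, and $Z_{i,j}=1$ otherwise. Define
$$R_{i,j}=\lambda\alpha\,\mathbf 1\{\phi_i\neq\bot\}\prod_{l=i}^{j-1}\big(1+\lambda(\varepsilon'-Z_{i,l})\big),\qquad R_j=\sum_{i=j-J}^{j}R_{i,j}.$$
A factor in the product equals $\varepsilon/\varepsilon'$ after a failure and $(1-\varepsilon)/(1-\varepsilon')$ after a success.

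At time $0$, we launch $\phi_i$ with probability
$$p_i=\frac{R_{i,0}}{\max(1,R_0)},\qquad i=-J,\dots,0,$$
and decline with the remaining probability.

**Theorem 4 (Prescribed launch time).** Let $K<\infty$ and let Assumption 2 hold. For every method $\mathcal A$ and every stationary noise process,
$$\Pr\{\text{launch and fail}\}\le\varepsilon'\Pr\{\text{launch}\}+\alpha,$$
where the probability is over both the noise and the rule. Moreover, let $J\ge\ln(1/(\lambda\alpha))/\mathrm{kl}(\varepsilon\,\|\,\varepsilon')$. Then the rule launches with certainty on every record where $\phi_{-J}\ne\bot$ fails at most $\varepsilon J$ of its $J$ replays.

*Proof.* Passing from $R_0$ to $R_1$ updates every term, drops one nonnegative term, and adds one term of size at most $\lambda\alpha$. Hence
$$R_1-R_0\le\lambda\alpha+\lambda\sum_{i=-J}^0R_{i,0}(\varepsilon'-Z_{i,0}).$$

Let $h(r)=r$ for $r\le1$ and $h(r)=1+\ln r$ for $r\ge1$. This function is concave, with $h'(r)=1/\max(1,r)\le1$. Therefore
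$$h(R_1)-h(R_0)\le h'(R_0)(R_1-R_0)\le\lambda\alpha+\lambda\sum_{i=-J}^0p_i(\varepsilon'-Z_{i,0}).$$
By stationarity, the bounded variables $R_0$ and $R_1$ have the same law. Taking expectations gives $\mathbb E\sum_ip_i(Z_{i,0}-\varepsilon')\le\alpha$, which is the first claim.

On the records in the second claim, $R_0\ge R_{-J,0}\ge\lambda\alpha\,e^{J\,\mathrm{kl}(\varepsilon\|\varepsilon')}\ge1$. Thus $\sum_ip_i=1$. ∎

Apart from the factor $\lambda$ inside the logarithm, $J$ is the number of test missions that the Chernoff bound prescribes for *independent* missions.

## 8. Related Work

**Data-driven formal synthesis.** The certificates of Badings et al. (2023) build on the scenario approach (Campi & Garatti, 2008). Gracia et al. (2024) treat nonlinear systems through uncertain MDPs, and Wu et al. (2026) give PAC safety guarantees for unknown disturbance distributions. These results use i.i.d. samples; see Samari et al. (2026) for a survey of the area. Theorem 1 applies to any method that satisfies Definition 1, regardless of how it works internally.

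**Beyond i.i.d. noise.** Ao et al. (2025) allow time-varying noise that is conditionally sub-Gaussian with a known variance proxy. Leon and Kara (2026) also study stochastic control beyond i.i.d. noise. In statistical learning, dependence is usually handled through mixing coefficients (Yu, 1994). Our soundness statements require neither tail bounds nor mixing. In return, they bound the failure probability averaged over launches, which is weaker than conditioning on the record.

**Prediction for arbitrary sequences.** The idea of acting at a random time is due to Drucker (2013), who showed how to pick a zero in a sufficiently sparse adversarial bit sequence. Theorem 3 is an analogue of his result for control, and Qiao and Valiant (2019) develop his idea for selective prediction. Kapralov and Panigrahy (2011) construct predictors with exponentially small worst-case loss. Kocak et al. (2021) use randomized refusals to control the error rate among accepted predictions.

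Lemma 2 is a version of these ideas with one launch and delayed payouts, phrased in the betting language of Shafer and Vovk (2019). These works do not compare their waiting time with the sample size of a given PAC synthesis method. To our knowledge, that comparison (Theorems 1 and 2) is new.

**Other ingredients.** The contamination argument in Lemma 1 is in the spirit of Bahadur and Savage (1956), and reading a discount as a killing probability is classical. Replay of exogenous inputs is used by Sinclair et al. (2023). The statistic $R_j$ is a windowed form of the change detector of Shiryaev (1963) and Roberts (1966). Randomized thresholds for such nonnegative statistics are studied by Ramdas and Manole (2023).

## 9. Concluding Remarks and Future Work

On a bounded domain with exogenous, recordable noise, the risk bound (1) of any distribution-free PAC method can be extended to all noise sequences. The extension needs a randomized launch time, a relative gap $\gamma$ in the risk, and a worst-case sample overhead of order $1/\gamma$.

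**Constants.** We have not optimized the constant in Theorem 1, and we report no experiments. A tuned staking scheme is needed before Algorithm 1 is practical.

**Reactive disturbances.** Assumption 2 excludes disturbances that depend on the position of the vehicle in an unknown way, because such missions cannot be replayed from a record.

**Prescribed times with an infinite horizon.** We do not know whether the overhead $O(1/\gamma)$ can be achieved for stationary noise when the launch time is prescribed and the horizon is infinite.

## Appendix A. Proof of Lemma 3

Let $\sigma$ denote the duration of one chain. For every integer $h\ge0$, we have $\Pr\{H\ge h\}=e^{-\kappa h/2}$. Define
$$\psi(s)=e^{-\kappa s/2}\big(1-e^{-\kappa s/2}\big),\qquad r=b\,\mathbb E\,\psi(\sigma),\qquad\mu=\mathbb E\bar Y-1 .$$

**The mean.** Success times are stopping times of an i.i.d. sequence, so
$$\mathbb E\,e^{-\kappa\sigma}=(\mathbb E\,e^{-\kappa\tau_0})^m\ge(1-\varepsilon)^m .$$
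The weighted arithmetic-geometric mean inequality gives
$$1-\varepsilon=(1-\gamma)(1-\varepsilon')+\gamma\ge(1-\varepsilon')^{1-\gamma}.$$
Hence $b\,\mathbb E\,e^{-\kappa\sigma}\ge b^\gamma\ge2^\gamma\ge1+2\gamma/3$. Since $\mathbb E\bar Y=b\,\mathbb E\,e^{-\kappa\sigma/2}=b\,\mathbb E\,e^{-\kappa\sigma}+r$, we obtain
$$\mu\ge\tfrac23\gamma+r. \tag{3}$$

**Variance due to the noise.** Condition on $H$, and let $i\le j$. The variable $Y_i\mathbf 1\{\sigma_{t+i}\le j-i\}$ depends only on the noise before time $t+j$, so it is independent of $Y_j$. As $0\le Y_j\le b$, it follows that
$$\operatorname{Cov}(Y_i,Y_j\mid H)\le b\,\mathbb E\big[Y_i\mathbf 1\{\sigma_{t+i}>j-i\}\,\big|\,H\big].$$
We sum over all pairs, use $\sum_{d=0}^{L-1}\mathbf 1\{\sigma>d\}=\min(\sigma,L)$, and average over $H$. This gives
$$\mathbb E\operatorname{Var}(\bar Y\mid H)\le2b^2\,\mathbb E\big[e^{-\kappa\sigma/2}\min(\sigma/L,1)\big].$$
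We have $\sigma/L\le\kappa\sigma$. By concavity and monotonicity of $1-e^{-x/2}$,
$$\min(x,1)\le\frac{1-e^{-x/2}}{1-e^{-1/2}}\le2.6\,(1-e^{-x/2})\qquad(x\ge0).$$
Therefore
$$\mathbb E\operatorname{Var}(\bar Y\mid H)\le5.2\,b\,r. \tag{4}$$

**Variance due to the time limit.** We have $\mathbb E[\bar Y\mid H]=b\Pr\{\sigma\le H\mid H\}$. Let $\sigma'$ be an independent copy of $\sigma$. Then
$$\operatorname{Var}\big(\mathbb E[\bar Y\mid H]\big)=b^2\,\mathbb E\Big[e^{-\kappa\max(\sigma,\sigma')/2}-e^{-\kappa(\sigma+\sigma')/2}\Big].$$
The expression in brackets is at most $\psi(\max(\sigma,\sigma'))\le\psi(\sigma)+\psi(\sigma')$. Hence
$$\operatorname{Var}\big(\mathbb E[\bar Y\mid H]\big)\le2\,b\,r. \tag{5}$$

**The growth factor.** By (3), (4), (5), and $b\le4$, we have $\operatorname{Var}\bar Y\le29r\le29\mu$. Also $0\le\mu\le3$, so
$$\mathbb E(\bar Y-1)^2=\operatorname{Var}\bar Y+\mu^2\le32\mu .$$
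For $x\ge-1/65$,
$$\frac1{1+x}=1-x+\frac{x^2}{1+x}\le1-x+\frac{65}{64}x^2 .$$
Substituting $x=(\bar Y-1)/65$ and using (3) yields
$$\mathbb E[1/G]\le1-\frac{\mu}{65}+\frac{32\mu}{64\cdot65}=1-\frac{\mu}{130}\le1-\frac{\gamma}{195}.\qquad∎$$

## Appendix B. Proof of Theorem 3

**A countable family of controllers.** The noise is additive, so a controller can equivalently be written as a function of the past noise of its mission. Fix a countable dense subset of $\mathcal U$. Let $\mathcal F$ consist of the controllers that take values in this subset, are step functions on finitely many rational boxes at each time, and use one constant input after finitely many steps. This family is countable and does not depend on the noise law.

Suppose that $\phi$ fails with probability below $\varepsilon'$. Choose a finite $k\le K$ with $\Pr\{\tau_0(\phi)\le k\}>1-\varepsilon'$. Step functions are dense in probability under any law, so some sequence in $\mathcal F$ has its first $k$ inputs converging almost surely to those of $\phi$. By continuity of $f$, the states converge as well.

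Since the safe and goal sets are open, success of $\phi$ within $k$ steps implies success within $k$ steps for all sufficiently late members of the sequence. Fatou's lemma gives $\tilde\phi\in\mathcal F$ with
$$\rho:=\Pr\{\tau_0(\tilde\phi)\le k\}>1-\varepsilon' .$$

**The plan.** Enumerate all tuples $(\phi,k,a,\theta)$ with $\phi\in\mathcal F$, finite $k\le K$, phase $a\in\{0,\dots,k-1\}$, and rational $\theta\in(0,1)$. Give the $i$-th tuple an account with capital $\alpha2^{-i}$.

At each time $t\ge i$ with $t\equiv a\pmod k$, this account spends a fraction $\theta$ of its money on a ticket for $\phi$. It ignores payouts that take more than $k$ steps. Only finitely many tickets are bought at each time, and the plan is solvent. By Lemma 2, the induced rule is sound.

**The rule launches.** By Birkhoff's theorem, the times $t$ with $\tau_t(\tilde\phi)\le k$ almost surely have density $\rho$. Their upper density within at least one phase $a$ is then at least $\rho$.

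The account $(\tilde\phi,k,a,\theta)$ is multiplied by $1+\theta\varepsilon'/(1-\varepsilon')$ after a success within $k$ steps, and by $1-\theta$ otherwise. Its average logarithmic growth per ticket therefore has limit superior at least
$$\rho\ln\Big(1+\frac{\theta\varepsilon'}{1-\varepsilon'}\Big)+(1-\rho)\ln(1-\theta).$$
This expression vanishes at $\theta=0$, where its derivative is $\rho/(1-\varepsilon')-1>0$. It is thus positive for some rational $\theta$, and the money in that account is unbounded.

The other accounts together lose at most $\alpha$. The net profit therefore reaches $\varepsilon'$ at some time, and Lemma 2 gives $T<\infty$. Finally, (2) bounds the failure probability by $\varepsilon'+\alpha$. ∎
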